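\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newcommand{\Dn}{\mathscr{D}_n}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Pa}{\mathscr{P}}
\newcommand{\Us}{\mathcal{U}^{\star}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\textbf{A Short Proof of the Asymptotic Stability of SIRUS}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SIRUS summarizes a random forest by the rules that occur most often in its trees. B\'enard, Biau, Da Veiga, and Scornet state that it is asymptotically stable: two fits on large independent samples return the same rules. Their argument imports its main step from a long analysis of the classification case. We give a self-contained proof of about one page. A tree sees the data only through one vector of averages, so the central limit theorem and Jensen's inequality give the consistency of the rule frequencies, at any fixed depth and with tied splits. This proves the theorem for the rules selected by frequency, under the original assumptions, whenever the theoretical tree in its statement is well defined. For the lists left after post-treatment and ridge aggregation, the published statement is false. Our proof establishes it under two non-degeneracy conditions, and counterexamples show that none of our conditions can be dropped.
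\end{abstract}

\section{Introduction}

A random forest \citep{breiman2001} has far too many nodes to be read. Methods such as RuleFit \citep{friedman2008} and Node harvest \citep{meinshausen2010} therefore replace a tree ensemble by a list of if-then rules. Such a list is informative only if a fresh sample would produce much the same one. SIRUS was designed with this goal, first for classification \citep{benard2021b} and then for regression \citep{benard2021a}. It restricts the cuts to empirical quantiles, selects the most frequent nodes of the forest, removes the redundant ones, and weights the others by a non-negative ridge regression.

Theorem 1 of \citet{benard2021a} asserts that the proportion of rules common to two independent fits tends to one. The only proof we know is theirs. Its main step, the consistency of the rule frequencies, is not written out. The reader is asked to adapt Theorem 1 of the 79-page article of \citet{benard2021b}, which treats bias and variance separately and follows the limit laws of the CART criterion from one level of the tree to the next. The ridge step is then handled by uniform convergence and a consistency theorem for M-estimators.

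This article replaces the whole chain by three observations. First, a tree is a fixed function of one table of averages, so a single central limit theorem covers all nodes at all depths. Second, trees grown on disjoint subsamples are asymptotically independent, so Jensen's inequality removes bias and variance together. The use of disjoint blocks goes back to \citet{hoeffding1963}. Third, the ridge weights satisfy a one-line identity, which gives both their limit and their support. No result on trees, forests, U-statistics, or M-estimators is used.

Some care is needed about what is proved. \citet{benard2021a} use one symbol for three lists: the rules selected by frequency, those left by the post-treatment, and those with a positive weight. Their displayed definition is the first, and their proof aims at the last. For the first list, we obtain their theorem as soon as the theoretical tree that it refers to is well defined. For the other two, \emph{the theorem is false as printed}. The original proof assumes that close frequencies give the same post-treatment and that close weight vectors have the same support, and both claims can fail. We add one condition for each, and show that neither can be omitted.

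Section~\ref{sec_algo} describes the algorithm in terms of tables. Section~\ref{sec_theory} states the theorem, Section~\ref{sec_counter} presents the counterexamples, and Section~\ref{sec_conclusion} concludes. All proofs are in the Supplementary Material, whose first section is the complete proof of the theorem.

\section{SIRUS Algorithm}\label{sec_algo}

Let $\Dn=\{(\bX_i,Y_i):1\le i\le n\}$ consist of independent copies of a pair $(\bX,Y)\in\R^p\times\R$. The number of quantiles $q$, the tree depth $d$, and the number \texttt{mtry} of eligible variables per node are fixed.

\paragraph{Rule generation.}
For $j\le p$ and $r\le q-1$, the cut $(j,r)$ sends a point to the left if its $j$-th coordinate is below $\hat q^{(j)}_{n,r}$, the $r$-th empirical $q$-quantile of that coordinate in the whole sample. Any usual quantile convention will do: we only need the number of observations sent to the left to be within one of $nr/q$. The cuts divide $\R^p$ into $q^p$ \emph{boxes}, labeled by $c\in\{1,\dots,q\}^p$. A \emph{path} $\Pa$ is a sequence of one to $d$ cuts, each with a side $L$ or $R$. It defines a node, which we view as a set $H$ of box labels. The finite set of all paths is $\Pi$.

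A \emph{table} is a vector $v=(u_c,y_c)_c\in\R^{2q^p}$. The table of a subsample $B\subset\{1,\dots,n\}$ is
\[
V_B=\frac1{|B|}\sum_{i\in B}\hat Z_i,
\qquad
\hat Z_i=\big(\one_{\bX_i\in\text{box }c},\;Y_i\one_{\bX_i\in\text{box }c}\big)_c .
\]
Write $u(H)=\sum_{c\in H}u_c$ and $y(H)=\sum_{c\in H}y_c$. A cut of $H$ into $H_L$ and $H_R$ is \emph{allowed} if its variable is eligible at that node and $u(H_L),u(H_R)>0$. Its CART criterion, the decrease in variance, is
\begin{equation}\label{eq_cart}
L_v=\frac{u(H_L)\,u(H_R)}{u(H)^2}\Big(\frac{y(H_L)}{u(H_L)}-\frac{y(H_R)}{u(H_R)}\Big)^2 .
\end{equation}
Each node is split by its best allowed cut, and is a leaf if it has none or lies at depth $d$. The randomness of a tree is $\Theta=(B,\theta)$. The subsample $B$ consists of $a_n$ indices drawn without replacement, as in the original theorem. The independent variable $\theta$ gives, at each node, the eligible variables and an order of priority for exact ties. The set of paths of the tree is thus
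\[
T(\Theta,\Dn)=\tau(V_B,\theta),
\]
for a map $\tau$ that does not depend on $n$.

\paragraph{Rule selection.}
Let $\hat p_{M,n}(\Pa)$ be the proportion of trees containing $\Pa$, among $M$ trees grown with independent copies of $\Theta$. Given a threshold $p_0$, the \textbf{selected list} is $\{\Pa\in\Pi:\hat p_{M,n}(\Pa)>p_0\}$.

\paragraph{Rule set post-treatment.}
The selected paths are scanned by decreasing frequency. Equal frequencies are taken in a fixed order, with shorter paths first and $L$ before $R$. A path is removed if the indicator of its node is a linear combination of the earlier indicators and the constants, which the intercept absorbs. What remains is the \textbf{post-treated list}.

\paragraph{Rule aggregation.}
The rule $\hat g_{n,\Pa}$ takes two values: inside the node of $\Pa$, the mean response over that node, and outside, the mean response over its complement. For $\lambda>0$, the weights $\hat\beta$ of the post-treated rules minimize
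\begin{equation}\label{eq_ridge}
\frac1n\sum_{i=1}^n\Big(Y_i-\beta_0-\sum_{\Pa}\beta_{\Pa}\,\hat g_{n,\Pa}(\bX_i)\Big)^2+\lambda\|\beta\|^2
\end{equation}
over $\beta_0\in\R$ and $\beta\ge0$. The paths with $\hat\beta_{\Pa}>0$ form the \textbf{final list}.

\paragraph{Stability.}
Let $\hat\Pa$ be one of these three lists, and $\hat\Pa'$ the same list for an independent sample and forest. Their agreement is measured by the Dice--S\o rensen index
\[
\hat S_{M,n,p_0}=\frac{2|\hat\Pa\cap\hat\Pa'|}{|\hat\Pa|+|\hat\Pa'|},
\]
taken to be $1$ if both lists are empty.

\section{Theoretical Analysis}\label{sec_theory}

We work under the assumptions of \citet{benard2021a}.
\begin{enumerate}
\item[(A1)] As $n\to\infty$, we have $a_n\to\infty$, $a_n/n\to0$, and $M_n\to\infty$.
\item[(A2)] The response $Y$ is bounded. The input $\bX$ has a positive density on $\R^p$, whose marginals are continuous, bounded, and positive.
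\end{enumerate}
Define $Z_i$ like $\hat Z_i$, but with the true quantiles, and let $\mu=\E Z_1$ be the theoretical table. By (A2), every box has positive mass under $\mu$, so all tables near $\mu$ have the same allowed cuts. The differences $V_B-\mu$ and $Z_i-\mu$ lie in the hyperplane $F=\{v:\sum_cu_c=0\}$.

\paragraph{Theoretical tree.}
The theorem refers to the tree whose splits maximize the theoretical criterion $L_\mu$. When maximizers are unique, this tree is $\tau(\mu,\theta)$. Ties do occur, for instance when all eligible variables are noise. The idea of settling them by the Gaussian fluctuations of the criterion is due to \citet{benard2021b}. We express it in a single formula by perturbing the table infinitesimally, as is done for degenerate inputs in computational geometry \citep{seidel1998}. Let $G\in F$ be a centered Gaussian vector with the covariance of $Z_1$, independent of $\theta$, and set
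\begin{equation}\label{eq_tstar}
T^\star=\lim_{t\downarrow0,\ w\to G,\ w\in F}\ \tau(\mu+tw,\theta).
\end{equation}
Since $\tau$ takes finitely many values, convergence means that the tree is eventually constant.
\begin{enumerate}
\item[(C1)] The theoretical tree is well defined: the limit \eqref{eq_tstar} exists almost surely.
\end{enumerate}
By continuity of \eqref{eq_cart}, every split of $T^\star$ maximizes $L_\mu$. We put
\[
p^\star(\Pa)=\P(\Pa\in T^\star),\qquad \Us=\{p^\star(\Pa):\Pa\in\Pi\}.
\]
Theorem~\ref{thm} identifies $p^\star$ as the limit of the frequencies, so this definition agrees with any other for which they are consistent.

\paragraph{Theoretical rule list.}
Call an ordering of $\{\Pa:p^\star(\Pa)>p_0\}$ \emph{admissible} if $p^\star$ is non-increasing along it, each path comes after its parent, and each right child comes after its left sibling.
\begin{enumerate}
\item[(C2)] The theoretical post-treatment is well defined: all admissible orderings give the same post-treated list $\Pa^\star_{p_0}$.
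\end{enumerate}
This holds, for example, if siblings are the only paths with equal probabilities above $p_0$. For $\Pa\in\Pa^\star_{p_0}$, let $g^\star_{\Pa}$ be the rule built from the true quantiles and the true conditional means. Let $A$ be the covariance matrix of these rules and $b$ the vector of their covariances with $Y$. The theoretical weights, and the covariances of the rules with the residual, are
\begin{equation}\label{eq_qp}
\beta^\star=\operatorname*{argmin}_{\beta\ge0}\ \big\{\beta^\top A\beta-2b^\top\beta+\lambda\|\beta\|^2\big\},
\qquad \rho^\star=b-A\beta^\star .
\end{equation}
The last condition is strict complementarity for this program.
\begin{enumerate}
\item[(C3)] No component of $\rho^\star$ is zero.
\end{enumerate}

\begin{theorem}\label{thm}
Suppose that (A1), (A2), and (C1) hold. Let $p_0\in[0,1]\setminus\Us$ and $\lambda>0$. Then $\hat p_{M_n,n}(\Pa)\to p^\star(\Pa)$ in probability for every $\Pa\in\Pi$, and the selected list satisfies
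\[
\lim_{n\to\infty}\P\big(\hat S_{M_n,n,p_0}=1\big)=1 .
\]
In particular, $\hat S_{M_n,n,p_0}\to1$ in probability. The same is true of the post-treated list under (C2), and of the final list under (C2) and (C3).
\end{theorem}

The proof is in Section~\ref{sec_proof} of the Supplementary Material. It does not use the next result, which shows how little (C1) and (C3) ask.

\begin{proposition}\label{prop_cond}
Suppose that (A2) holds.
\begin{enumerate}
\item[(a)] If the best allowed cut is almost surely unique at every split of $\tau(\mu,\theta)$, then (C1) holds and $T^\star=\tau(\mu,\theta)$.
\item[(b)] If $Y$ has positive variance on each theoretical box, then (C1) holds, whatever the ties.
\item[(c)] Under (C1) and (C2), if no rule of $\Pa^\star_{p_0}$ is constant, then (C3) holds for all but finitely many $\lambda>0$.
\end{enumerate}
\end{proposition}

Thus (C1) can fail only if there is a tie and, in addition, the response is constant on a whole box.

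\section{Counterexamples}\label{sec_counter}

Table~\ref{tab} gives one design for each condition. In all three, $q=d=2$, cuts are made at the usual sample median, and exact ties go to the variable of smallest index. The input is a centered Gaussian vector with unit variances, $\sigma_j$ is the sign of $X^{(j)}$, and $\varepsilon$ is an independent uniform sign. Assumption (A2) is therefore satisfied.

\begin{table}[h]
\centering
\begin{tabular}{cccllc}
\toprule
Design & $p$ & \texttt{mtry} & Correlated pair & Response $Y$ & $p_0$\\
\midrule
1 & 3 & 3 & $X^{(1)},X^{(3)}$ & $\one_{X^{(1)}\ge0}$ & any in $(0,1)$\\
2 & 4 & 2 & none & $4\sigma_1+3\sigma_2+2\sigma_3+\sigma_4+\varepsilon$ & $1/5$\\
3 & 2 & 1 & $X^{(1)},X^{(2)}$ & $3\sigma_1-\sigma_2+\varepsilon$ & $1/3$\\
\bottomrule
\end{tabular}
\caption{Three unstable designs. The indicated pair has correlation $1/2$, and all other correlations are zero.}\label{tab}
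\end{table}

\begin{proposition}\label{prop_counter}
Let $a_n$ and $M_n$ satisfy (A1). In each of the following cases, $\hat S_{M_n,n,p_0}$ does not tend to $1$ in probability.
\begin{enumerate}
\item[(a)] Design 1 with $a_n=\lfloor n^{3/4}\rfloor$, for the selected list.
\item[(b)] Design 2, for the post-treated list, and for the final list if $\lambda$ is large enough. Here (C1) holds and $p_0\notin\Us$.
\item[(c)] Design 3, for the final list and every $\lambda>0$. Here (C1) and (C2) hold and $p_0\notin\Us$.
\end{enumerate}
\end{proposition}

In Design 1, stability fails for a whole interval of thresholds, so no other definition of the theoretical tree could make (C1) superfluous. Design 2 is an ordinary additive model with no tied split. Two interchangeable rules have the same probability, and chance decides which one the post-treatment keeps. Design 3 reflects a known feature of non-negative least squares, whose active set can remain random \citep{slawski2013}.

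\section{Conclusion}\label{sec_conclusion}

Once a tree is written as a function of one table, the stability of SIRUS follows from the central limit theorem and two elementary inequalities. The proof also shows why the last two steps of the algorithm can be unstable: a ranking and a support are discontinuous functions of consistent estimates. Both difficulties disappear if the selected paths are scanned in a fixed order and weights below $n^{-1/4}$ are discarded, as noted after the proof. The effect of these changes on predictive accuracy remains to be studied.

\clearpage
\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{thm}: Asymptotic Stability}\label{sec_proof}

Besides the central limit theorem, we use Skorokhod's representation: random vectors that converge in distribution have copies that converge almost surely \citep[Theorem 2.19]{vaart2000}.

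\begin{proof}[Proof of Theorem \ref{thm}]
We show that each list equals a deterministic list with probability tending to one. Two independent fits then coincide with probability tending to one.

\paragraph{$(i)$ Empirical quantiles.}
For a given cut, consider the observations below the empirical quantile and those below the true quantile. These two sets are nested. The size of the first is within one of $nr/q$, and the size of the second is binomial with parameters $(n,r/q)$. They therefore differ by at most $1+\sqrt n/2$ points on average. Summing over cuts and using exchangeability gives $\P(\hat Z_i\ne Z_i)\le pq(1+\sqrt n/2)/n$. Since $Y$ is bounded, there is a constant $K$ such that, for every subsample $B$ chosen independently of the data,
\begin{equation}\label{eq_quant}
\E\Big\|V_B-\frac1{|B|}\sum_{i\in B}Z_i\Big\|\le\frac K{\sqrt n}.
\end{equation}

\paragraph{$(ii)$ Path frequencies.}
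Fix a path $\Pa$ and an integer $k$. For large $n$ we have $ka_n\le n$, so we can draw $k$ \emph{disjoint} subsamples $B_1,\dots,B_k$ of size $a_n$ uniformly at random. With independent copies $\theta_1,\dots,\theta_k$ of $\theta$, set
\[
G_{n,\ell}=\sqrt{a_n}\,(V_{B_\ell}-\mu)\in F,
\qquad
T_{n,\ell}=\tau(V_{B_\ell},\theta_\ell)=\tau\big(\mu+a_n^{-1/2}G_{n,\ell},\theta_\ell\big).
\]
By \eqref{eq_quant}, $G_{n,\ell}$ differs from $a_n^{-1/2}\sum_{i\in B_\ell}(Z_i-\mu)$ by at most $K\sqrt{a_n/n}\to0$ in mean. These $k$ sums are independent and have i.i.d.\ terms. Hence $(G_{n,1},\dots,G_{n,k})$ converges in distribution to $k$ independent copies of $G$. Pass to an almost surely convergent representation, independent of the $\theta_\ell$. Definition \eqref{eq_tstar} then shows that $(T_{n,1},\dots,T_{n,k})$ converges in distribution to $k$ independent copies of $T^\star$.

Let $I_n$ be the proportion of these $k$ trees that contain $\Pa$, so that $kI_n$ is asymptotically binomial with parameters $(k,p^\star(\Pa))$. Each pair $(B_\ell,\theta_\ell)$ is distributed as $\Theta$ and is independent of the data. Therefore
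\[
\E[I_n\mid\Dn]=p_n(\Pa),\qquad\text{where } p_n(\Pa)=\P\big(\Pa\in T(\Theta,\Dn)\mid\Dn\big).
\]
By Jensen's inequality,
\[
\limsup_{n\to\infty}\E\big(p_n(\Pa)-p^\star(\Pa)\big)^2\le\lim_{n\to\infty}\E\big(I_n-p^\star(\Pa)\big)^2\le\frac1{4k}.
\]
As $k$ is arbitrary, the left-hand side is zero. Given $\Dn$, the trees of the forest are i.i.d., so $\E(\hat p_{M_n,n}(\Pa)-p_n(\Pa))^2\le1/(4M_n)$. Thus $\hat p_{M_n,n}(\Pa)\to p^\star(\Pa)$ in probability.

\paragraph{$(iii)$ Selection and post-treatment.}
Let $\delta$ be the smallest gap between distinct points of the finite set $\Us\cup\{p_0\}$. With probability tending to one, $|\hat p_{M_n,n}-p^\star|<\delta/2$ on all of $\Pi$. On this event, the selected list is $\{\Pa:p^\star(\Pa)>p_0\}$, because $p_0\notin\Us$, and the frequencies respect every strict inequality between values of $p^\star$. Moreover, a parent is always at least as frequent as its children, and siblings are equally frequent. The scanning order is therefore admissible, and under (C2) the post-treated list is $\Pa^\star_{p_0}$.

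\paragraph{$(iv)$ Linear aggregation.}
It remains to study \eqref{eq_ridge} for the fixed list $\Pa^\star_{p_0}$. Minimizing over the intercept turns it into the program \eqref{eq_qp}, with the empirical covariances $(\hat A,\hat b)$ in place of $(A,b)$. These covariances are rational functions of the table $V_{\{1,\dots,n\}}$, with no pole at $\mu$ and with value $(A,b)$ there. By \eqref{eq_quant}, they tend to $(A,b)$ in probability.

Put $\hat\rho=\hat b-\hat A\hat\beta$. The gradient of the objective at $\hat\beta$ is $2(\lambda\hat\beta-\hat\rho)$. Its components are non-negative, and vanish where $\hat\beta$ is positive. The same holds for $\beta^\star$. With $x_+=\max(x,0)$ applied componentwise, this reads
\begin{equation}\label{eq_kkt}
\lambda\hat\beta=\hat\rho_+,\qquad\lambda\beta^\star=\rho^\star_+ .
\end{equation}
Let $\Delta=\hat\beta-\beta^\star$ and $e_n=\hat b-b-(\hat A-A)\beta^\star$, so that $\hat\rho-\rho^\star=e_n-\hat A\Delta$. Since $(x_+-x'_+)^2\le(x-x')(x_+-x'_+)$ for all reals $x,x'$, and $\hat A$ is positive semidefinite,
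\begin{equation}\label{eq_lip}
\lambda\|\Delta\|^2\le\langle\hat\rho-\rho^\star,\Delta\rangle\le\langle e_n,\Delta\rangle\le\|e_n\|\,\|\Delta\| .
\end{equation}
Hence $\hat\beta\to\beta^\star$ and $\hat\rho\to\rho^\star$ in probability. By \eqref{eq_kkt}, the final list is $\{\Pa:\hat\rho_{\Pa}>0\}$. Under (C3), it equals $\{\Pa:\rho^\star_{\Pa}>0\}$ with probability tending to one.
\end{proof}

\paragraph{Remarks.}
Without tied splits, step $(ii)$ shrinks to one line. The map $\tau(\cdot,\theta)$ is then constant near $\mu$, and $V_B\to\mu$ in probability, so
\begin{equation}\label{eq_notie}
\E\big|\hat p_{M_n,n}(\Pa)-p^\star(\Pa)\big|\le\P\big(\tau(V_B,\theta)\ne\tau(\mu,\theta)\big)+\frac1{2\sqrt{M_n}}\longrightarrow0 .
\end{equation}
In this case, the assumption $a_n/n\to0$ is not needed.

Inequality \eqref{eq_lip} is the classical perturbation bound for definite quadratic programs \citep{daniel1973}. Together with \eqref{eq_quant}, it gives $\hat\beta-\beta^\star=O_{\P}(n^{-1/2})$ for any fixed list. Discarding the weights below $n^{-1/4}$ therefore recovers the support of $\beta^\star$ without (C3). Likewise, if paths are scanned in a fixed order, the post-treated list is a function of the selected list, and (C2) is not needed.

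\section{Proof of Proposition \ref{prop_cond}: Sufficient Conditions}

\paragraph{$(a)$ Unique best cuts.}
The tree $\tau(\mu,\theta)$ is determined by finitely many strict inequalities between continuous functions of the table. These persist near $\mu$.\qed

\paragraph{$(b)$ Arbitrary ties.}
A linear form in $Z_1$ reads $\sum_c(\alpha_c+\alpha_c'Y_1)\one_{\bX_1\in\text{box }c}$. By hypothesis, it is almost surely constant only if all $\alpha'_c$ vanish and all $\alpha_c$ are equal, that is, only if the form vanishes on $F$. Hence $G$ has a density on $F$.

Near $\mu$, the criteria \eqref{eq_cart} are rational functions with positive denominators. For small $h\in F$, the tree $\tau(\mu+h,\theta)$ is therefore determined by $\theta$ and by the signs, in $\{-,0,+\}$, of finitely many polynomials $Q(h)$. If $Q$ vanishes identically on $F$, its sign is constant. Otherwise, let $Q_m$ be the nonzero homogeneous part of lowest degree $m$ of its restriction to $F$. Then
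\[
Q(tw)=t^m\big(Q_m(w)+O(t)\big),
\]
locally uniformly in $w\in F$. The zero set of $Q_m$ is Lebesgue-null, so $Q_m(G)\ne0$ almost surely. Thus $Q(tw)$ has the sign of $Q_m(G)$ for $t>0$ small and $w$ near $G$, and the limit \eqref{eq_tstar} exists.\qed

\medskip
The passage to the lowest homogeneous part is borrowed from the theory of singular Wald tests \citep{drton2013,dufour2013}. If $a_n^2/n\to0$, the variance hypothesis can be avoided. By step $(i)$, with probability tending to one, $\hat Z_i=Z_i$ for all $ka_n$ points of step $(ii)$. One may then replace $F$, there and in \eqref{eq_tstar}, by the range of the covariance matrix of $Z_1$, on which $G$ always has a density.

\paragraph{$(c)$ Exceptional penalties.}
Suppose that $\rho^\star_{\Pa}=0$, and let $J$ be the support of $\beta^\star$. By \eqref{eq_kkt}, $\beta^\star_J=(A_{JJ}+\lambda I)^{-1}b_J$. So $\lambda$ is a zero of the rational function
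\[
x\longmapsto b_{\Pa}-A_{\Pa J}(A_{JJ}+xI)^{-1}b_J .
\]
As $x\to\infty$, this function tends to $b_{\Pa}$. Since $g^\star_{\Pa}(\bX)$ is a conditional expectation of $Y$, we have $b_{\Pa}=\operatorname{Var}g^\star_{\Pa}(\bX)>0$. The function thus has finitely many zeros, and there are finitely many pairs $(\Pa,J)$.\qed

\section{Proof of Proposition \ref{prop_counter}: Counterexamples}

We let $n\to\infty$ along even integers, so that each median splits the sample into equal halves. A path is written as a word: $1L2R$ goes left on variable $1$, then right on variable $2$. Two distinct lists have an index at most $1-1/(2|\Pi|)$, so it suffices to show that two fits differ with a probability bounded away from zero. We use the classical fact that two standard Gaussian variables with correlation $1/2$ are both negative with probability $1/3$.

\paragraph{$(a)$ Design 1.}
At the root, the theoretical criteria of the three variables are $1/4$, $0$, and $1/36$. A tree thus starts with variable $1$, and its subsample meets every box, with probability tending to one. We study the split of the node $1L$. Let $\Omega_n$ be the event that the sample median $\hat q^{(1)}_{n,1}$ is positive, which has probability $1/2$. Outside $\Omega_n$, all responses in the node vanish, and the tie goes to variable $2$.

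On $\Omega_n$, the responses equal to $1$ in the node are those with $0\le X_i^{(1)}<\hat q^{(1)}_{n,1}$. The full sample has $|n/2-\#\{i:X_i^{(1)}<0\}|$ such points, a number of exact order $\sqrt n$ in probability. Given the data, the number $N$ of them in the subsample is hypergeometric, with a mean of order $n^{1/4}$ and a variance at most its mean. So $N\to\infty$ in probability on $\Omega_n$.

For $j\in\{2,3\}$, let $\pi_j$ be the fraction of the subsampled points of the node that variable $j$ sends to the left, and $s_j$ the same fraction among these $N$ points. With $\bar y>0$ the mean response in the node, \eqref{eq_cart} becomes
\[
\bar y^2\,\frac{(s_j-\pi_j)^2}{\pi_j(1-\pi_j)} .
\]
Condition on the subsample indices and on all first coordinates. The $j$-th coordinates of the $N$ points are then independent Gaussian variables, with a fixed variance and with means at most $\hat q^{(1)}_{n,1}$ in absolute value. All sample medians tend to $0$. The law of large numbers at thresholds $\pm\eta$, with $\eta$ arbitrarily small, therefore gives $s_j\to1/2$. On the other hand, $\pi_2\to1/2$ and $\pi_3\to2/3$. So on $\Omega_n$, variable $3$ wins with probability tending to one.

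Averaging over trees, we get $\E|\hat p_{M_n,n}(1L3L)-\one_{\Omega_n}|\to0$. For every $p_0\in(0,1)$, exactly one of two independent fits selects $1L3L$ with probability tending to $1/2$.\qed

\paragraph{$(b)$ Design 2.}
Wherever it is allowed, the cut on variable $j$ has theoretical criterion $(5-j)^2$, so Proposition~\ref{prop_cond}(a) applies. There are six equally likely pairs of eligible variables. At any node, the best, second, and third unused variables are chosen with probabilities $1/2$, $1/3$, and $1/6$. Hence, for all sides $s,s'$,
\[
p^\star(1s)=\tfrac12,\qquad p^\star(2s)=\tfrac13,\qquad p^\star(1s2s')=\tfrac14,
\]
and $p^\star\le1/6$ for every other path. In particular, $1/5\notin\Us$.

With probability tending to one, the post-treatment keeps $1L$ and $2L$, and then the first of the four paths $1s2s'$. Together with the constants, these three indicators span all functions of the two sides, so nothing else is kept. The list is $\{1L,2L,1L2L\}$ if $D_n>0$ and $\{1L,2L,1R2L\}$ if $D_n<0$, where
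\[
D_n=\hat p_{M_n,n}(1L2L)-\hat p_{M_n,n}(1R2L).
\]
Changing the signs of all $(\bX_i,Y_i)$ preserves the law of the sample and exchanges $L$ with $R$. As siblings are equally frequent, $D_n$ has a symmetric law. Given $\Dn$, the variable $M_nD_n$ is a sum of $M_n$ i.i.d.\ terms in $\{-1,0,1\}$. The probability in \eqref{eq_notie} tends to zero, so their conditional variance tends in probability to its value for $\tau(\mu,\theta)$, which is $1/4$. The Berry--Esseen bound then gives $\P(D_n=0)\to0$. Each of the two lists thus has limiting probability $1/2$, and $\P(\hat S_{M_n,n,p_0}=2/3)\to1/2$.

The means of $Y$ on the nodes $1L$, $2L$, $1L2L$, and $1R2L$ are $-4$, $-3$, $-7$, and $1$, whereas $\E Y=0$. So all components of $b$ are positive, for both lists. By \eqref{eq_kkt}, $\lambda\|\beta^\star\|^2=\langle\rho^\star,\beta^\star\rangle\le\langle b,\beta^\star\rangle$, so that $\beta^\star\to0$ and $\rho^\star\to b$ as $\lambda\to\infty$. For large $\lambda$, step $(iv)$ applied to each list shows that the final list equals the post-treated one with probability tending to one.\qed

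\paragraph{$(c)$ Design 3.}
At most one cut is allowed at each node, so (C1) holds. Paths of one split have probability $1/2$, and the others at most $1/4$. Hence $1/3\notin\Us$, and (C2) holds with $\Pa^\star_{p_0}=\{1L,2L\}$.

Let $\hat\sigma_{ij}$ be the sign of $X_i^{(j)}-\hat q^{(j)}_{n,1}$. At $\bX_i$, rule $j$ takes the value $\bar Y+\hat m_j\hat\sigma_{ij}$, where $\bar Y$ is the mean response and $\hat m_j=n^{-1}\sum_iY_i\hat\sigma_{ij}$. Put $\hat\gamma=n^{-1}\sum_i\hat\sigma_{i1}\hat\sigma_{i2}$. Then
\[
\hat\rho_2=\hat m_2\,\big[\hat m_2(1-\hat\beta_2)-\hat\gamma\,\hat m_1\hat\beta_1\big].
\]
In probability, $\hat\gamma\to\E[\sigma_1\sigma_2]=1/3$, $\hat m_1\to8/3$, and $\hat m_2\to0$. By \eqref{eq_lip}, $\hat\beta\to(64/(64+9\lambda),0)$. The bracket thus has a negative limit. Up to an event of vanishing probability, $1L$ is in the final list, and $2L$ is in it if and only if $\hat m_2<0$.

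Now write $\sqrt n\,\hat m_2=U_n+W_n$, where
\[
U_n=\frac1{\sqrt n}\sum_{i=1}^n(3\sigma_{i1}-\sigma_{i2})\hat\sigma_{i2},
\qquad
W_n=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\hat\sigma_{i2}.
\]
By step $(i)$, replacing $\hat\sigma_{i2}$ with $\sigma_{i2}$ in $U_n$ changes $O(\sqrt n)$ terms on average, and the new terms are i.i.d.\ and centered. So there is a constant $\kappa$ with $\P(|U_n|\le\kappa)\ge1/2$ for all $n$. The variable $W_n$ is independent of the inputs, hence of $U_n$, and is asymptotically standard normal. Each sign of $\hat m_2$ therefore has probability at least $\P(W_n>\kappa)/2$, which has a positive limit. The final list is $\{1L\}$ or $\{1L,2L\}$, each with a probability bounded away from zero.\qed

\end{document}
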